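\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\HS}{\mathfrak{S}_2}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\exc}{e_{\mathrm{xc}}}
\newcommand{\EH}{E_{\mathrm{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{Sharp convergence rate of projection based embedding theory for charged defects in bulk insulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

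\begin{document}
\maketitle

\begin{abstract}
Projection based embedding theory (PET) freezes all but $n$ of the occupied orbitals of a reference system. For gapped systems, its convergence in $n$ has been expected to follow the nearsightedness principle. We show that in the self-consistent problem the rate is set by the Coulomb field instead. We consider local defects of any strength in three-dimensional bulk insulators, in Kohn-Sham theory with smooth potentials and a local exchange-correlation functional. We assume spectral gaps, electron densities bounded below, and a stability condition that is automatic in the reduced Hartree-Fock model. If the defect carries a net charge $q\neq0$, the energy error of PET with the best possible bath projector is of exact order $n^{-1/3}$. This requires no periodicity, and holds even if the bath is chosen with knowledge of the exact solution. In a crystal, the optimal error is either $n^{-(2\ell+1)/3+o(1)}$ for an integer $\ell\ge0$, or smaller than every power of $n$. Moving a charged defect to another lattice site, which is a neutral change, gives $n^{-1+o(1)}$. Finally, for a crystal and an explicit bath associated with a ball of radius $R$, we identify the leading term of the error. For a scalar dielectric constant $\eps$, it is the Born energy $(1-1/\eps)q^2/(2R)$.
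\end{abstract}

\section{Introduction}

Many questions in chemistry and materials science concern a small change in a large system, such as the substitution of an atom or the transfer of an ion. Quantum embedding theories try to answer them by recomputing only a few degrees of freedom, called the ``system'' part. The remaining ones form the ``bath'' and are taken from an earlier calculation. The usefulness of such a theory depends on how large the system part must be to reach a given accuracy.

In the projection based embedding theory (PET) of Manby, Stella, Goodpaster and Miller~\cite{Manby}, the partition is made in the space of occupied orbitals. Lin and Zepeda-N\'u\~nez~\cite{LZ} formulated it as a constrained minimization problem for Kohn-Sham density functional theory (KSDFT). The density matrix of a reference system is split into two projectors,
\[
P_0=P_{0,s}+P_b,\qquad \rk P_{0,s}=n.
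\]
The energy of the new system is then minimized over the projectors
\[
P'=P_s+P_b,\qquad P_bP_s=0 .
\]
The bath projector $P_b$ is frozen. The orbitals of $P_s$ may extend over all of space, and $P_b$ may be any subprojector of $P_0$.

The question of convergence is left open in~\cite{LZ}. The authors expect that, under a gap condition, the asymptotic behavior is governed by the nearsightedness principle, that is, by the exponential decay of the density matrix. They also observe better accuracy on small molecules than localization would predict. Since there is so much freedom in the choice of $P_b$, one might hope that a well chosen bath always gives fast convergence. We show that in bulk insulators this is false for every choice of the bath.

\noindent\textbf{Related works:}

The physical mechanism is classical. A charge polarizes a dielectric at all distances, and the energy of the distant polarization was estimated in continuum and ionic models by Born~\cite{Born}, Jost~\cite{Jost}, and Mott and Littleton~\cite{ML}. Prodan and Kohn~\cite{PK} also point out that long range electric fields limit nearsightedness in insulators. These arguments concern a spatial truncation. They give no bound for an arbitrary subspace of frozen orbitals.

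The closest mathematical results are for the reduced Hartree-Fock (rHF) model of a periodic crystal. Canc\`es, Deleurence and Lewin~\cite{CDL} constructed the ground state $P$ in the presence of a defect, and showed that $P-P_0$ is Hilbert-Schmidt. Canc\`es and Lewin~\cite{CL} proved that $P-P_0$ is not trace class for a small charged defect, and derived the macroscopic dielectric matrix. Gontier and Lahbabi~\cite{GL} identified the $1/L$ term in the error of a supercell of size $L$, also for small defects. Screening has been studied for the Yukawa interaction~\cite{Lahbabi} and at positive temperature~\cite{Levitt}. Other embedding methods are analyzed in~\cite{CO,DMET}, and the error caused by mixing two levels of theory in PET is discussed in~\cite{Monino}. We are not aware of an earlier convergence rate for self-consistent PET with Coulomb interaction.

Our analysis of the far field uses the $H$-convergence of Murat and Tartar~\cite{MT} (see~\cite{Waurick} for a theory with nonlocal coefficients), and the compactness method of Avellaneda and Lin~\cite{AL}.

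\noindent\textbf{Contribution:}

We work with infinite three-dimensional systems under assumptions (A1)--(A3) of Section~\ref{sec:setting}. These require smooth potentials, spectral gaps, densities bounded below, and stability of the ground state. Stability is automatic in the rHF model, and is a hypothesis for a nonconvex local exchange-correlation functional. The defect need not be small. Let $q$ be its net charge, and let $\delta E_n$ be the energy error of PET, minimized over all baths that leave at most $n$ reference orbitals unfrozen. There are three main results.

First, without any periodicity, we prove (Theorem~\ref{thm:main})
\[
c\,n^{-1/3}\le \delta E_n\le C\,n^{-1/3}\qquad\text{if } q\ne0 .
\]
An accuracy $\tau$ therefore requires of order $\tau^{-3}$ system orbitals, whatever localization or optimization is used for the bath. The reason is that the singular values of $P-P_0$ decay exactly like $k^{-2/3}$. This sharpens the trace class obstruction of~\cite{CL}, and removes its smallness and periodicity assumptions.

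Second, in a crystal we determine the possible exponents for all defects, charged or not (Theorem~\ref{thm:crystal}). Unless the Hartree field decays faster than every power, $\delta E_n$ is comparable to the energy of that field outside the ball of radius $n^{1/3}$, and
\[
\delta E_n=n^{-(2\ell+1)/3+o(1)},\qquad \ell\in\{0,1,2,\ldots\}.
\]
The case $\ell=1$ occurs when a charged defect is moved to another lattice site. Thus algebraic convergence is not limited to changes of the total charge.

Third, for a crystal and an explicit localized bath, we derive the Born correction as the leading term of the PET error (Theorem~\ref{thm:born}). Subtracting it gives an energy error $o(n^{-1/3})$, which no choice of bath achieves when $q\neq0$.

\noindent\textbf{Organization:}

Section~\ref{sec:setting} defines PET for extended insulators. In Section~\ref{sec:response} we rewrite the Kohn-Sham equations as an equation in divergence form, and Section~\ref{sec:decay} determines the decay of its solution. A bath projector is constructed in Section~\ref{sec:bath}. Section~\ref{sec:rate} gives the lower bound for arbitrary baths and the convergence rates, and Section~\ref{sec:born} gives the Born correction. Open questions are collected in Section~\ref{sec:conclusion}.

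\section{PET for extended insulators}\label{sec:setting}

We use atomic units and omit spin. All projectors are orthogonal, and $P^\perp=1-P$. The operator norm is $\norm{\cdot}$. The Hilbert-Schmidt class $\HS$ on $L^2(\RR^3)$ is identified with $L^2(\RR^6)$, and $\norm{\cdot}_2$, $\langle\cdot,\cdot\rangle$ are used for functions, vector fields and kernels alike. We write $\dot H^1=\{w\in L^6:\nabla w\in L^2\}$. The ball $B_R$ is centered at the origin, $\chi_R$ is its indicator function, and $\chi_R^c=1-\chi_R$. The positive constants $a,c,C$ may depend on the two systems, but not on $n$ or $R$. The symbol $\asymp$ denotes a two-sided bound with such constants.

For projectors with $P_1-P_2\in\HS$, the index
\begin{equation}\label{eq:index}
\begin{split}
\ind(P_1,P_2)&:=\dim(\Ran P_1\cap\ker P_2)-\dim(\ker P_1\cap\Ran P_2)\\
&\phantom{:}=\norm{P_2^\perp P_1}_2^2-\norm{P_1^\perp P_2}_2^2
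\end{split}
\end{equation}
satisfies $\ind(P_1,P_3)=\ind(P_1,P_2)+\ind(P_2,P_3)$; see~\cite{ASS} and \cite[Lemma~2]{HLS}.

\subsection{Assumptions}

The exchange-correlation energy density $\exc$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and satisfies $|\exc(t)|\le C(1+t^3)$. The rHF model is the case $\exc=0$. The defect is a real function $\nu\in C_c^\infty(\RR^3)$, which is added to the nuclear charge density of the reference system.

\smallskip
\noindent\textbf{(A1) Insulators.} The Hamiltonians $H_0=-\frac12\Delta+U_0$ and $H=-\frac12\Delta+U$ have real potentials, bounded together with all derivatives. Each has a Fermi level in its resolvent set, and that of $H$ is $0$. The spectral projectors $P_0,P$ below the Fermi levels have densities $\rho_0,\rho$ with positive infimum.

\smallskip
\noindent\textbf{(A2) Self-consistency.} We have $Q:=P-P_0\in\HS$, and
\[
V:=H-H_0=\phi+v,\qquad v=\exc'(\rho)-\exc'(\rho_0),
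\]
where $\phi\in\dot H^1$ solves $-\Delta\phi=4\pi(\rho-\rho_0-\nu)$.

\smallskip
The number of added electrons and the net charge of the defect are
\[
\delta N=\ind(P,P_0),\qquad q=\int\nu-\delta N .
\]
We call the system a \emph{crystal} if $U-U_{\rm per}\to0$ at infinity for some lattice periodic $U_{\rm per}$. This is assumed only where stated.

Set $\norm{Z}_H=\norm{|H|^{1/2}Z}_2$, which is equivalent to $\norm{(1-\Delta)^{1/2}Z}_2$. A projector $P'$ is \emph{admissible} if $\norm{P'-P}_H<\infty$ and $\ind(P',P)=0$. Let $\rho'$ be its density. Its energy relative to $P$ is
\begin{equation}\label{eq:energy}
\begin{split}
\cE[P']={}&\norm{P'-P}_H^2+\EH[\rho'-\rho]\\
&+\int\big(\exc(\rho')-\exc(\rho)-\exc'(\rho)(\rho'-\rho)\big),
\end{split}
\end{equation}
where $\EH[g]=\frac12\iint g(x)g(y)|x-y|^{-1}=2\pi\norm{g}_{\dot H^{-1}}^2$. To explain this formula, note that for any projector $P'$, the operators $Z=P'-P$ and $Y=P^\perp ZP$ satisfy
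\begin{equation}\label{eq:algebra}
Z^2=P^\perp P'P^\perp+P(1-P')P,\qquad Z=Y+Y^*+(1-2P)Z^2 .
\end{equation}
In a finite system this gives $\Tr[HZ]=\norm{Z}_H^2$, so that \eqref{eq:energy} is exactly the difference of the Kohn-Sham energies of $P'$ and $P$. In an infinite system we take it as the definition of this difference.

Let $\fh=P^\perp\HS P$ and $f=\exc''(\rho)$. For $Y\in\fh$ put
\[
LY=HY-YH,\qquad \rho_Y(x)=2\operatorname{Re}\int Y(x,y)P(x,y)\ud y .
\]
The operator $L$ is self-adjoint on $\fh$, and $\norm{Y}_H^2\le\langle Y,LY\rangle\le C\norm{Y}_H^2$.

\smallskip
\noindent\textbf{(A3) Stability.} There is $\kappa>0$ such that, for all admissible $P'$ and all $Y\in\fh$ with $\norm{Y}_H<\infty$,
\begin{align}
\cE[P']&\ge\kappa\min\{1,\norm{P'-P}_H^2\},\label{eq:stab1}\\
\langle Y,LY\rangle+\tfrac12\textstyle\int f\rho_Y^2&\ge\kappa\langle Y,LY\rangle .\label{eq:stab2}
\end{align}
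The first condition says that $P$ is a nondegenerate global minimizer. The second says that the Hessian remains positive without its Hartree term. Both hold with $\kappa=1$ if $\exc$ is convex. Assumptions (A1)--(A3) are in force throughout the paper.

A \emph{bath projector} is a projector $P_b\le P_0$ such that $P_{0,s}=P_0-P_b$ has finite rank. The error $E^{\rm PET}-E$ and its optimal value are
\begin{align*}
\delta E(P_b)&=\inf\{\cE[P']:\ P'\text{ admissible},\ P'\ge P_b\},\\
\delta E_n&=\inf\{\delta E(P_b):\ \rk(P_0-P_b)\le n\}.
\end{align*}
By additivity of the index, $P_s=P'-P_b$ has rank $\rk P_{0,s}+\delta N$, as in~\cite{LZ}.

\begin{rem}\label{rem:rhf}
In the rHF model, the assumptions hold for every insulating periodic crystal with smooth nuclear density and every $\nu\in C_c^\infty$ for which the Fermi level is not in the spectrum of $H$. Existence and (A2) are given by \cite[Theorem~1]{CL}. For small $\nu$ the spectral condition holds and $q=\int\nu$ \cite[Lemma~5]{CL}. Since $\phi\in L^6$ and $\Delta\phi\in L^2$, the potential is bounded, and its smoothness follows by elliptic bootstrapping.

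It remains to bound the densities below. If $\rho(x_0)=0$, the positive function $k=e^{-H}(x_0,\cdot)$ satisfies $Pk=0$, so $e^{-tH}k$ stays bounded in $L^2$ as $t\to\infty$. By positivity the same holds for every function in $C_c$, which forces $P=0$. Thus $\rho>0$, and likewise $\rho_0>0$. Finally, $\rho_0$ is periodic and $\rho-\rho_0\to0$ at infinity.
\end{rem}

\subsection{Locality}

Tile $\RR^6$ by unit cubes labeled by $m\in\mathbb Z^6$, and give the cube $j+[0,1)^3$ of $\RR^3$ the label $(j,j)$. An operator between $L^2$ spaces of functions, vector fields or kernels is \emph{local} if its block between the cubes $m$ and $m'$ has norm at most $Ce^{-a|m-m'|}$.

Sums, products and adjoints of local operators are local. So are bounded inverses, by the Combes-Thomas argument~\cite{CT}: conjugation by $e^{th(m)}$, with $h$ bounded and $1$-Lipschitz, changes a local operator by $\Or(t)$ in norm. If $T_1,T_2$ are local on $L^2(\RR^3)$, then $M\mapsto T_1MT_2$ is local on $\HS$.

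Let $\norm{\cdot}_{>R}$ be the $L^2$ norm on $\{|x|>R\}$ for functions, and on $\{\max(|x|,|y|)>R\}$ for kernels. By the Schur test, a local $T$ satisfies
\begin{equation}\label{eq:local}
\norm{TM}_{>R+s}\le C\norm{M}_{>R}+Ce^{-as}\norm{M}_2 .
\end{equation}
If $T$ acts on functions or fields on $\RR^3$, the same test gives $\norm{[T,\psi]}\le C\norm{\nabla\psi}_\infty$.

By the Combes-Thomas estimate, $G(z)=(z-H)^{-1}$ is local, uniformly on a contour $\mathcal C$ around the occupied spectrum. Hence $H^kP$ is local for every $k\ge0$. Interior elliptic regularity then gives
\begin{equation}\label{eq:kernel}
|\partial_x^\alpha\partial_y^\beta P(x,y)|\le C_{\alpha\beta}\,e^{-a|x-y|}.
\end{equation}
The same statements hold for $H_0$ and $P_0$, so \eqref{eq:kernel} also holds for $Q$.

For a function $w$ and a vector field $F$, define the kernels
\[
Iw=wP,\qquad (JF)(x,y)=P(x,y)\int_0^1F(y+t(x-y))\cdot(x-y)\ud t .
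\]
The maps $I,J:L^2\to\HS$ are bounded, as is seen from \eqref{eq:kernel} by integrating first at fixed $x-y$. They are also local. For $J$ this holds because a segment $[x,y]$ meeting the cube $j$ has length at least $c|(x,y)-(j,j)|-C$. We have $J\nabla w=[w,P]$. For real $Y\in\fh$ and $w\in C_c^\infty$, the relation $PY=0$ gives
\begin{equation}\label{eq:gauge}
\rho_Y=2I^*Y,\qquad \int w\rho_Y=2\langle J\nabla w,Y\rangle .
\end{equation}

\subsection{Expansion of the energy}

The Hessian of $\cE$ at $P$ is the form
\[
\fq(Y)=\langle Y,LY\rangle+\tfrac12\textstyle\int f\rho_Y^2+\EH[\rho_Y],\qquad Y\in\fh .
\]

\begin{prop}[Second order expansion]\label{prop:expand}
We have $\fq(Y)\asymp\norm{Y}_H^2$. If $P'$ is admissible and $d=\norm{P'-P}_H\le1$, then
\[
\cE[P']=\fq(P^\perp P'P)+\Or(d^3)\le Cd^2 .
\]
\end{prop}

\begin{proof}
For any $M$, the function $x\mapsto\norm{M(x,\cdot)}_2$ has $H^1$ norm at most $C\norm{M}_H$. Since $|\rho_Y(x)|\le C\norm{Y(x,\cdot)}_2$, the Sobolev inequality and \eqref{eq:gauge} bound $\rho_Y$ by $C\norm{Y}_H$ in $L^2\cap L^3\cap\dot H^{-1}$. Together with \eqref{eq:stab2}, this proves the first claim.

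Take $Z,Y$ as in \eqref{eq:algebra}. Since $Z^2$ commutes with $P$, we have
\[
|\rho'-\rho-\rho_Y|(x)\le\norm{Z(x,\cdot)}_2^2 .
\]
The right-hand side is $\Or(d^2)$ in $L^1\cap L^3$, and hence in $\dot H^{-1}$. Squaring the second identity in \eqref{eq:algebra} gives $Z^2=YY^*+Y^*Y+Z^4$, so $d^2=\langle Y,LY\rangle+\Or(d^4)$. Finally, the integrand in \eqref{eq:energy} equals $\frac12f(\rho'-\rho)^2+\Or(|\rho'-\rho|^3)$, because $\rho$ stays in a compact subset of $(0,\infty)$.
\end{proof}

\section{Response to the defect}\label{sec:response}

We cannot expand in the strength of the defect. Instead we write an exact equation, whose nonlinear terms become negligible at large distance.

Define $K$ on $\fh$ by $KY=LY+2P^\perp(IfI^*Y)P$. By \eqref{eq:stab2}, $K\ge\kappa L$. For $M\in\HS$ put
\[
\Lambda M=L^{-1}(P^\perp MP),\qquad \Gamma M=K^{-1}(P^\perp MP).
\]
The residue theorem and the resolvent identity give
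\begin{equation}\label{eq:Gamma}
\begin{split}
\Lambda M&=-\frac1{2\pi i}\oint_{\mathcal C}P^\perp G(z)MG(z)P\ud z,\\
\Gamma&=\Lambda^{1/2}\big(1+2\Lambda^{1/2}IfI^*\Lambda^{1/2}\big)^{-1}\Lambda^{1/2}
=(1+2\Lambda IfI^*)^{-1}\Lambda .
\end{split}
\end{equation}
The first operator inverted in the second line is at least $\kappa$, and its invertibility implies that of the second. Thus $\Gamma$ is real, nonnegative and local. Also $\norm{H\Gamma M}_2\le C\norm{M}_2$, since $Y\mapsto KY-HY$ is bounded on $\fh$. The \emph{dielectric operator}
\[
A=1+8\pi J^*\Gamma J
\]
acts on vector fields. It is real, self-adjoint and local, and $1\le A\le A_+:=\norm{A}$.

Let $X=P^\perp QP$ and $u(x)=\norm{Q(x,\cdot)}_2$. Let $\sigma$ be the density of the trace class operator $(2P-1)Q^2$. By \eqref{eq:algebra} with $P'=P_0$, and by \eqref{eq:index},
\begin{equation}\label{eq:Qsplit}
Q=X+X^*+(2P-1)Q^2,\qquad |\sigma|\le u^2,\qquad \int\sigma=\delta N .
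\end{equation}
In particular $\rho-\rho_0=\rho_X+\sigma$. By \eqref{eq:gauge}, the Poisson equation becomes
\begin{equation}\label{eq:gauss}
D:=\nabla\phi-8\pi J^*X,\qquad -\dv D=4\pi(\sigma-\nu),\qquad \int(\sigma-\nu)=-q .
\end{equation}
We measure the size of the far field by
\[
\omega(R)=\norm{\nabla\phi}_{>R}+\norm{Q}_{>R}+e^{-\sqrt R}.
\]
This function decreases to zero. Its last term ensures that exponentially small errors are $o(\omega(R)^2)$.

\begin{prop}[Linear response at large distance]\label{prop:response}
We have $|v|\le Cu$, $V\to0$ at infinity, and
\begin{equation}\label{eq:sylvester}
LX=P^\perp\big([V,Q]-[V,P]\big)P .
\end{equation}
As $R\to\infty$,
\begin{gather}
\norm{Q^2}_{>2R}+\norm{[V,Q]}_{>2R}+\norm{\chi_R^c\sigma}_{L^{6/5}}=o(\omega(R)),\label{eq:small}\\
\norm{X+\Gamma J\nabla\phi}_{>3R}+\norm{D-A\nabla\phi}_{>3R}=o(\omega(R)),\label{eq:constit}\\
\omega(3R)\le C\norm{\nabla\phi}_{>R}+o(\omega(R)).\label{eq:closure}
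\end{gather}
\end{prop}

\begin{proof}
The identity $Q=PQ+QP_0$ gives $|\rho-\rho_0|\le Cu$, and hence $|v|\le Cu$. The functions $u\in L^2$ and $\phi=V-v\in L^6$ are Lipschitz, so both tend to zero at infinity. Therefore $V$ does too. Eq.~\eqref{eq:sylvester} follows by expanding $[H-V,P-Q]=0$.

On $\{\max(|x|,|y|)>2R\}$, either both points lie outside $B_R$, or one lies in $B_R$ and $|x-y|>R$. On the first set $V(x)-V(y)=o(1)$. On the second, $Q$ has exponentially small $L^2$ norm. This bounds $[V,Q]$. Similarly,
\[
\norm{Q^2\chi_{2R}^c}_2\le\norm{Q\chi_R^c}\,\norm{\chi_R^cQ}_2+Ce^{-aR}\le C\omega(R)^2 .
\]
This bounds both $Q^2$ and $(2P-1)Q^2$ in $\norm{\cdot}_{>2R}$, since they are self-adjoint. As $u$ is bounded, $\norm{\chi_R^cu^2}_{L^{6/5}}\le C\omega(R)^{5/3}$. This proves \eqref{eq:small}.

Since $P^\perp[V,P]P=P^\perp(J\nabla\phi+Iv)P$, we can write \eqref{eq:sylvester} as
\[
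X=-\Gamma(J\nabla\phi+r),\qquad r=I(v-f\rho_X)-[V,Q].
\]
Here $|v-f\rho_X|=|v-f(\rho-\rho_0)+f\sigma|\le Cu^2$. Hence $\norm{r}_{>2R}=o(\omega(R))$. As $D-A\nabla\phi=8\pi J^*\Gamma r$, estimate \eqref{eq:constit} follows from \eqref{eq:local}. Inserting \eqref{eq:constit} into \eqref{eq:Qsplit} gives \eqref{eq:closure}.
\end{proof}

\section{Decay of the Hartree field}\label{sec:decay}

The operator $-\dv A\nabla$ is not a differential operator, and we have no maximum principle for it. However, all of its large scale limits are scalar elliptic differential operators.

\subsection{The macroscopic dielectric matrix}

Let $(A_RF)(x)=(A[F(\cdot/R)])(Rx)$. Then
\begin{equation}\label{eq:comm}
1\le A_R\le A_+,\qquad \norm{[A_R,\psi]}\le CR^{-1}\norm{\nabla\psi}_\infty .
\end{equation}
We use the div-curl lemma~\cite{MT} in the following form. Suppose that $y_j\rightharpoonup y$ in $H^1_{\rm loc}(\Omega)$, $F_j\rightharpoonup F$ in $L^2_{\rm loc}(\Omega)$, and $\dv F_j$ is precompact in $H^{-1}_{\rm loc}(\Omega)$. Then $F_j\cdot\nabla y_j\to F\cdot\nabla y$ as distributions on $\Omega$.

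\begin{prop}[Compactness]\label{prop:H}
Every sequence $R_j\to\infty$ has a subsequence for which there is a measurable symmetric matrix field $1\le\eps(x)\le A_+$ with the following property. If $w_j\rightharpoonup w$ in $\dot H^1$, and $\dv A_{R_j}\nabla w_j$ is precompact in $H^{-1}_{\rm loc}(\Omega)$ for an open set $\Omega$, then
\[
A_{R_j}\nabla w_j\rightharpoonup\eps\nabla w\quad\text{in }L^2(\Omega).
\]
In a crystal, $\eps$ is a constant matrix that depends only on $U_{\rm per}$, the Fermi level and $\exc$.
\end{prop}

\begin{proof}
Write $A_j=A_{R_j}$. Suppose first that $y_j\rightharpoonup y$ in $\dot H^1$ and $A_j\nabla y_j\rightharpoonup F$, with divergences precompact in $H^{-1}_{\rm loc}(\Omega)$. For $\psi\in C_c^\infty(\Omega)$, the div-curl lemma, \eqref{eq:comm} and weak lower semicontinuity give
\[
\int\psi^2F\cdot\nabla y=\lim_j\langle A_j\psi\nabla y_j,\psi\nabla y_j\rangle
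\ge\max\big\{\norm{\psi\nabla y}_2^2,\ A_+^{-1}\norm{\psi F}_2^2\big\}.
\]
Consequently
\begin{equation}\label{eq:pointwise}
|\nabla y|^2\le F\cdot\nabla y,\qquad |F|\le A_+|\nabla y|\qquad\text{a.e. in }\Omega .
\end{equation}

Let $T_j=-\dv A_j\nabla:\dot H^1\to\dot H^{-1}$. The inverses are uniformly bounded and coercive. Along a subsequence they converge in the weak operator topology to an invertible operator $T^{-1}$. For $w\in\dot H^1$ set $\hat w_j=T_j^{-1}Tw$, so that $\hat w_j\rightharpoonup w$. Along a further subsequence, $A_j\nabla\hat w_j\rightharpoonup\Sigma w$ for every $w$, where $\Sigma$ is linear. By \eqref{eq:pointwise}, $|\Sigma w|\le A_+|\nabla w|$ a.e.

We may therefore define $\eps(x)e=(\Sigma w)(x)$, using any $w$ with $\nabla w=e$ near $x$. For general $w$ and every rational vector $e$ we obtain $|\Sigma w-\eps e|\le A_+|\nabla w-e|$ a.e. Hence $\Sigma w=\eps\nabla w$. The bounds on $\eps$ follow from \eqref{eq:pointwise}. Symmetry follows by applying the div-curl lemma to both sides of
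\[
\langle\psi A_j\nabla\hat w_j,\nabla\hat w_j'\rangle=\langle\nabla\hat w_j,\psi A_j\nabla\hat w_j'\rangle+o(1).
\]
For $w_j$ as in the statement, apply \eqref{eq:pointwise} to $y_j=w_j-\hat w_j\rightharpoonup0$. This proves the first claim.

Now consider a crystal, and translate $U$ by lattice vectors tending to infinity. The translates converge boundedly and locally uniformly to $U_{\rm per}$. Hence the gap persists in the limit, and the resolvents on $\mathcal C$ converge strongly. By \eqref{eq:kernel}, the kernels of the projectors converge locally uniformly, with a common exponential bound. Thus the translates of $f,I,J,I^*,J^*$ and $\Lambda$ converge strongly. By \eqref{eq:Gamma} and the uniform lower bound $\kappa$, so do those of $\Gamma$ and $A$. The limit $A_{\rm per}\ge1$ is local and commutes with lattice translations.

By locality, $A$ and $A_{\rm per}$ act on periodic fields $F\in L^2_{\rm loc}$. The $L^2$ norm of $(A-A_{\rm per})F$ on a lattice cell tends to zero as the cell moves to infinity. Testing with $\psi(\cdot/R)F$ and letting $R\to\infty$ shows that $A_{\rm per}\ge1$ on periodic fields. For each $e\in\RR^3$, the Lax-Milgram theorem then gives a periodic $\xi_e\in H^1_{\rm loc}$ such that $F_e=A_{\rm per}(e+\nabla\xi_e)$ is divergence free.

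Take $w_j=\psi(x)(e\cdot x+R_j^{-1}\xi_e(R_jx))$, with $\psi\in C_c^\infty$ equal to $1$ on $B_{2t}$. Then $A_j\nabla w_j=F_e(R_j\cdot)+o(1)$ in $L^2(B_t)$. By the first claim, $\eps(x)e$ equals the cell average of $F_e$ on $B_t$, for every $t$.
\end{proof}

\subsection{The far field}

\begin{prop}[Large scale limits]\label{prop:limit}
Let $s>0$, $R_j\to\infty$ and $\omega(sR_j)\le C_0\lambda_j$. Set
\[
\phi_j(x)=\lambda_j^{-1}R_j^{1/2}\phi(R_jx),\qquad D_j(x)=\lambda_j^{-1}R_j^{3/2}D(R_jx).
\]
Along a subsequence, $\phi_j\rightharpoonup\Phi$ in $L^6(|x|>s)$ and $\nabla\phi_j\rightharpoonup\nabla\Phi$ in $L^2(|x|>s)$, and the following hold with $\eps$ as in Proposition~\ref{prop:H}.
\begin{itemize}
\item[(i)] On $\{|x|>3s\}$, we have $D_j\rightharpoonup\eps\nabla\Phi$ and $\dv\eps\nabla\Phi=0$.
\item[(ii)] The limit $\bar q=\lim_j q/(R_j^{1/2}\lambda_j)$ exists. Moreover $\int\eps\nabla\Phi\cdot\nabla\psi=-4\pi\bar q$ for every $\psi\in C_c^\infty$ equal to $1$ near $\overline{B}_{3s}$.
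\item[(iii)] For $t>3s$, with $C$ independent of $s$, $t$ and the sequences,
\[
\limsup_j\ \lambda_j^{-1}\omega(6tR_j)\le Ct^{-1}\norm{\Phi}_{L^2(B_{2t}\setminus B_t)} .
\]
\end{itemize}
\end{prop}

\begin{proof}
The Sobolev inequality in the exterior of a ball gives the weak compactness. Let $\vartheta$ be smooth, equal to $0$ on $B_s$ and to $1$ outside $B_{2s}$. By \eqref{eq:constit} and \eqref{eq:local},
\begin{equation}\label{eq:Dj}
D_j=A_{R_j}\nabla(\vartheta\phi_j)+o(1)\quad\text{in }L^2(|x|>3s).
\end{equation}
By \eqref{eq:gauss} and \eqref{eq:small}, $\dv D_j\to0$ in $L^{6/5}(|x|>s)$. Proposition~\ref{prop:H} now gives (i). Testing \eqref{eq:gauss} with $\psi(\cdot/R_j)$ gives
\[
R_j^{1/2}\lambda_j\int D_j\cdot\nabla\psi=-4\pi q+\Or(\omega(sR_j)^2),
\]
which proves (ii).

For (iii), let $\theta$ vanish on $B_t$ and equal $1$ outside $B_{2t}$, with $|\nabla\theta|\le C/t$. By \eqref{eq:comm} and \eqref{eq:Dj}, $\theta D_j=A_{R_j}(\theta\nabla\phi_j)+o(1)$ in $L^2$. Testing $\dv D_j$ with $\theta^2\phi_j$, we find
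\begin{align*}
\norm{\theta\nabla\phi_j}_2^2&\le\int\theta^2D_j\cdot\nabla\phi_j+o(1)
=-2\int\theta\phi_jD_j\cdot\nabla\theta+o(1)\\
&\le2A_+\norm{\theta\nabla\phi_j}_2\norm{\phi_j\nabla\theta}_2+o(1).
\end{align*}
By Rellich's theorem, $\phi_j\nabla\theta\to\Phi\nabla\theta$ in $L^2$. It remains to apply \eqref{eq:closure} at the radius $2tR_j$.
\end{proof}

\begin{prop}[Coulomb law]\label{prop:coulomb}
If $q\ne0$, then $\omega(R)\asymp R^{-1/2}$ for $R\ge1$. If $q=0$, then $\omega(R)\le CR^{-1/2-\alpha}$ for some $\alpha>0$.
\end{prop}

\begin{proof}
Put $m(R)=R^{1/2}\omega(R)$. Apply Proposition~\ref{prop:limit} to any sequence $R_j\to\infty$, with $s=1$ and $\lambda_j=\omega(R_j)$. Then $\norm{\nabla\Phi}_{>1}\le1$ and $\bar q=\lim q/m(R_j)$. By (ii), $|\bar q|\le C$. Since the sequence was arbitrary, $\liminf_{R\to\infty} m(R)\ge c|q|$.

The Green function $\mathcal G$ of $-\dv\eps\nabla$ satisfies $0\le\mathcal G(x,y)\le C|x-y|^{-1}$~\cite{LSW}. The De Giorgi-Nash estimate \cite[Theorem~8.22]{GT} and the Caccioppoli inequality give, for $|x|\ge20$,
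\[
\operatorname*{osc}_{B_6}\mathcal G(x,\cdot)+\norm{\nabla\mathcal G(x,\cdot)}_{L^2(B_5)}\le C|x|^{-1-\alpha_0}.
\]
Here $C$ and $\alpha_0>0$ depend only on $A_+$. Let $\eta$ be smooth, equal to $0$ on $B_4$ and to $1$ outside $B_5$. By (i), the function $\eta\Phi\in\dot H^1$ satisfies
\[
\int\eps\nabla(\eta\Phi)\cdot\nabla w=\int\Phi\,\eps\nabla\eta\cdot\nabla w-\int w\,\eps\nabla\Phi\cdot\nabla\eta ,\qquad w\in\dot H^1 .
\]
For $|x|\ge20$, the value $\Phi(x)$ is the right-hand side evaluated at $w=\mathcal G(x,\cdot)$. At $w=1$ the right-hand side equals $-4\pi\bar q$. Hence
\[
|\Phi(x)|\le C|\bar q|\,|x|^{-1}+C|x|^{-1-\alpha_0}.
\]
By (iii), $\limsup_j m(6tR_j)/m(R_j)\le C_1|\bar q|+C_1t^{-\alpha_0}$ for $t\ge20$, with $C_1$ independent of $t$ and of the sequence. Fix $t$ with $C_1t^{-\alpha_0}\le\frac14$. Then
\[
m(6tR)\le\tfrac12m(R)+C_1|q|\qquad\text{for all large }R,
\]
since a sequence of counterexamples would contradict the preceding bound. Iterating this inequality and using the monotonicity of $\omega$ proves both upper bounds.
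\end{proof}

We say that $\omega$ is \emph{doubling} if $\omega(2R)\ge c\,\omega(R)$ for $R\ge1$. In this case \eqref{eq:closure} gives
\begin{equation}\label{eq:equiv}
\omega(R)\asymp\norm{\nabla\phi}_{>R}\qquad\text{for large }R.
\end{equation}
The next proof is a version of the three annulus argument~\cite{Simon}.

\begin{prop}[Multipole order]\label{prop:multipole}
In a crystal, there is $\ell\in\{0,1,2,\ldots\}\cup\{\infty\}$ such that
\[
\lim_{R\to\infty}\frac{-\log\omega(R)}{\log R}=\ell+\frac12 .
\]
If $\ell<\infty$, then $\omega$ is doubling. Moreover $\ell=0$ if and only if $q\ne0$.
\end{prop}

\begin{proof}
Fix $p>0$ with $p-\frac12\notin\mathbb Z$, and put $m(R)=R^p\omega(R)$. We claim that there is $T\ge2$ such that
\begin{equation}\label{eq:nopeak}
\sup_{1/T\le t\le T}m(tR)>2m(R)\qquad\text{for all large }R.
\end{equation}
Otherwise there are $R_j\to\infty$ with $\omega(tR_j)\le2t^{-p}\omega(R_j)$ for $1/j\le t\le j$. Apply Proposition~\ref{prop:limit} with $\lambda_j=\omega(R_j)$ and every $s>0$, using a diagonal subsequence. The limit solves $\dv\eps\nabla\Phi=0$ on $\RR^3\setminus\{0\}$, belongs to $L^6$ near infinity, and satisfies $\norm{\nabla\Phi}_{>t}\le2t^{-p}$ for all $t>0$.

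Since $\eps$ is constant, a linear change of variables makes $\Phi$ harmonic. Its multipole components are orthogonal in the exterior Dirichlet norm, and the component of order $k$ has norm $c_kt^{-k-1/2}$. The bound $c_kt^{-k-1/2}\le Ct^{-p}$ for all $t>0$ forces $c_k=0$. Thus $\Phi=0$. Part (iii) with $t=1/6$ now gives $1\le0$, which proves \eqref{eq:nopeak}.

Let $m_i$ be the supremum of $m$ on $[T^i,T^{i+1}]$, so that $m_i\asymp T^{ip}\omega(T^i)$. By \eqref{eq:nopeak}, $\max(m_{i-1},m_{i+1})\ge2m_i$ for large $i$. If $m_{i+1}\ge2m_i$ for one such $i$, the same follows for all later $i$. Otherwise $m_i\le m_{i-1}/2$ for all large $i$. Put $\delta=\log2/\log T$. In the first case $\omega$ is doubling and $\omega(R)\ge cR^{-p+\delta}$. In the second case $\omega(R)\le CR^{-p-\delta}$.

Hence $p$ does not lie in the closed interval between the lower and upper limits of $-\log\omega(R)/\log R$. By Proposition~\ref{prop:coulomb}, this interval is contained in $[\frac12,\infty]$. It must therefore be a single point $\ell+\frac12$. If $\ell<\infty$, any $p>\ell+\frac12$ as above falls in the first case, so $\omega$ is doubling. The last assertion follows from Proposition~\ref{prop:coulomb}.
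\end{proof}

\section{Evaluation of the bath projector}\label{sec:bath}

For the upper bound we use the occupied orbitals that have more than half of their weight in $B_R$:
\begin{equation}\label{eq:bath}
P_{0,s}=\mathbf 1_{(1/2,1]}(P_0\chi_RP_0),\qquad P_b=P_b^R:=P_0-P_{0,s}.
\end{equation}
Diagonalizing a fragment projector in the occupied space is a standard construction, used in density matrix embedding and in the SPADE method~\cite{KC,CM,FB}. It involves only the reference system, and does not require Wannier functions.

\begin{prop}[Upper bound]\label{prop:upper}
For the bath \eqref{eq:bath} and large $R$,
\[
\rk P_{0,s}=\int_{B_R}\rho_0+\Or(R^2),\qquad \delta E(P_b^R)\le C\omega(R/4)^2 .
\]
More precisely, let $S$ be the projector onto $\Ran P\cap\ker P_b$. Then $P^\flat=P_b+S$ is admissible, and
\begin{equation}\label{eq:trial}
\norm{HQP_b}_2+\norm{P^\flat-P}_H\le C\omega(R/4).
\end{equation}
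\end{prop}

\begin{proof}
On $[0,1]$ we have $|\mathbf 1_{(1/2,1]}(t)-t|\le2t(1-t)$. Hence the rank differs from $\int_{B_R}\rho_0$ by at most $2\norm{\chi_RP_0\chi_R^c}_2^2=\Or(R^2)$.

By the spectral theorem, $P_b=P_0\chi_R^cP_0M_1$ and $P_{0,s}=P_0\chi_RP_0M_2$ with $\norm{M_i}\le2$. Thus \eqref{eq:kernel} gives, for fixed $0<t<1<t'$,
\begin{equation}\label{eq:bathloc}
\norm{\chi_{tR}P_b}_2+\norm{\chi_{t'R}^cP_{0,s}}_2\le Ce^{-cR},
\end{equation}
with constants depending on $t,t'$.

From $[H,P]=[H_0,P_0]=0$ we obtain $HQ=QH_0+VQ-[V,P]$. Therefore $HQP_b=MP_b$, where
\[
M=Q(H_0P_0)+VQ-J\nabla\phi-vP+Pv\in\HS .
\]
By \eqref{eq:local} and $|v|\le Cu$, we have $\norm{M}_{>R/2}\le C\omega(R/4)$. Hence
\[
\norm{HQP_b}_2\le\norm{M\chi_{R/2}^c}_2+\norm{M}\,\norm{\chi_{R/2}P_b}_2\le C\omega(R/4).
\]

Since $P^\perp P_b=-QP_b$ and $H$ is invertible, $\norm{P^\perp P_b}\le\frac12$ for large $R$. Then $\ker P\cap\Ran P_b=\{0\}$, so $\rk S=\ind(P,P_b)$ and $\ind(P^\flat,P)=0$. By \eqref{eq:index},
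\[
\norm{P(1-P^\flat)}_2=\norm{P^\perp P^\flat}_2=\norm{QP_b}_2 .
\]
As $H$ is bounded on $\Ran P$, the first identity in \eqref{eq:algebra} gives
\[
\norm{P^\flat-P}_H^2\le\norm{QP_b}_H^2+C\norm{QP_b}_2^2\le C\norm{HQP_b}_2^2 .
\]
This proves \eqref{eq:trial}. The energy bound follows from Proposition~\ref{prop:expand}.
\end{proof}

\section{Convergence rate of PET}\label{sec:rate}

Every PET density matrix differs from $P_0$ by an operator of rank at most $2n+|\delta N|$. We show that no operator of this rank can reproduce the distant polarization. The idea is to detect the Hartree field by pairing $Q$ with an operator of bounded norm, spread over a volume of order $R^3$. An operator of rank $o(R^3)$ captures only a negligible part of this pairing. The test operator comes from a force balance identity of hypervirial type~\cite{Hirschfelder}.

\begin{prop}[Obstruction to low rank approximation]\label{prop:lower}
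Suppose that $\omega$ is doubling. There is $c>0$ such that, for all large $R$ and every operator $F$ of rank at most $cR^3$,
\[
\norm{Q-F}_2\ge c\,\omega(R).
\]
\end{prop}

\begin{proof}
Otherwise there are $R=R_j\to\infty$ and $F=F_j$ with
\[
\rk F=o(R^3),\qquad \norm{Q-F}_2=o(\lambda),\qquad\lambda:=\omega(R).
\]
Apply Proposition~\ref{prop:limit} with $s=1$. By doubling and part (iii) with $t=4$, the limit $\Phi$ does not vanish identically on $\{|x|>4\}$. It belongs to $L^6$, so it is not constant there. Choose a real field $\zeta\in C_c^\infty(\{|x|>4\})$ with $\int\zeta\cdot\nabla\Phi\ne0$. Set
\[
b=\frac{\zeta(\cdot/R)}{\rho},\qquad \Theta=b\cdot\nabla+\tfrac12\dv b,\qquad
Y=P^\perp\Theta P,\qquad T=LY=P^\perp[H,\Theta]P .
\]
Since $\inf\rho>0$, the differential operators $\Theta$ and $[H,\Theta]$ have coefficients bounded uniformly in $R$. By \eqref{eq:kernel}, the kernels of $Y$ and $T$ are bounded by $Ce^{-a|x-y|-a\operatorname{dist}(x,\operatorname{supp}b)}$. Hence
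\begin{equation}\label{eq:test}
\norm{T}\le C,\qquad \norm{T}_2+\norm{Y}_2\le CR^{3/2},\qquad
\norm{\chi_{3R}T}_2+\norm{\chi_{3R}Y}_2\le Ce^{-cR}.
\end{equation}
By \eqref{eq:sylvester} and \eqref{eq:small},
\[
\langle T,Q\rangle=\langle Y,LX\rangle=-\Tr[Y^*VP]+o(R^{3/2}\lambda).
\]

For small $\delta>0$, the operator $\Theta P=(\Theta Pe^{\delta|x|})(e^{-\delta|x|}P)$ is a product of Hilbert-Schmidt operators, so it is trace class. Since $P\Theta P$ is real and antisymmetric, $\Tr[(P\Theta P)^*V]=0$. Using $\rho(x)=\int P(x,y)^2\ud y$, we obtain
\begin{align*}
\Tr[Y^*VP]&=\iint(\Theta P)(x,y)V(x)P(x,y)\ud x\ud y=\frac12\int V\dv(\rho b)\\
&=-\frac12\int\zeta(x/R)\cdot\nabla\phi\ud x+\frac1{2R}\int v\,(\dv\zeta)(x/R)\ud x .
\end{align*}
The last term is $\Or(R^{1/2}\lambda)$, because $|v|\le Cu$. Therefore
\begin{equation}\label{eq:pairing}
\langle T,Q\rangle=\frac12R^{3/2}\lambda\Big(\int\zeta\cdot\nabla\Phi+o(1)\Big).
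\end{equation}

Now let $P_F$ be the projector onto the range of $\chi_R^cF$. Then $P_F^\perp\chi_R^cQ=P_F^\perp\chi_R^c(Q-F)$, and $\norm{P_FT}_2\le\norm{T}(\rk F)^{1/2}$. By \eqref{eq:test},
\[
|\langle T,Q\rangle|\le\norm{\chi_RT}_2\norm{Q}_2+\norm{P_FT}_2\norm{\chi_R^cQ}_2+\norm{T}_2\norm{Q-F}_2=o(R^{3/2}\lambda).
\]
This contradicts \eqref{eq:pairing}.
\end{proof}

Choose $R$ to be a small multiple of $n^{1/3}$ in Proposition~\ref{prop:upper}. Choose it to be a large multiple of $n^{1/3}$ in Proposition~\ref{prop:lower}, with $F=P'-P_0$, and use \eqref{eq:stab1}. For large $n$ we obtain
\begin{equation}\label{eq:master}
\delta E_n\le C\omega(cn^{1/3})^2,\qquad\text{and}\qquad
\delta E_n\asymp\omega(n^{1/3})^2\ \text{ if $\omega$ is doubling}.
\end{equation}

\begin{thm}[Optimal convergence rate]\label{thm:main}
Assume (A1)--(A3). If $q\ne0$, then for large $n$
\[
\delta E_n\asymp n^{-1/3},\qquad s_n(P-P_0)\asymp n^{-2/3},
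\]
where $s_n$ denotes the $n$-th largest singular value. The bath \eqref{eq:bath} attains this order of the energy error. If $q=0$, then $\delta E_n\le Cn^{-1/3-\gamma}$ for some $\gamma>0$ and all large $n$.
\end{thm}

\begin{proof}
The energy bounds follow from \eqref{eq:master} and Proposition~\ref{prop:coulomb}. Let $q\ne0$, and put
\[
\tau_n=\sum_{k>n}s_k(Q)^2=\min_{\rk F\le n}\norm{Q-F}_2^2 .
\]
Proposition~\ref{prop:lower}, and \eqref{eq:trial} with $F=P^\flat-P_0$, give $\tau_n\asymp n^{-1/3}$. The upper bound on $s_n$ follows from $ns_{2n}^2\le\tau_n$. The lower bound follows from $mns_n^2\ge\tau_n-\tau_{mn}$, with $m$ a large fixed integer.
\end{proof}

\begin{rem}
For $q\ne0$, no other solver for the system part approximates $P$ at a better rate. Let $\gamma'$ be any bounded operator with $\gamma'P_b=P_b$, for instance the one-body density matrix of a correlated state with frozen bath. Then $(\gamma'-P_0)P_0$ has rank at most $n$. We have $Q=QP_0+P_0Q+Q^2$ and $s_k(Q^2)\le Ck^{-4/3}$. Hence $\tau_{3n}^{1/2}\le2\norm{\gamma'-P}_2+Cn^{-5/6}$, and so $\norm{\gamma'-P}_2\ge cn^{-1/6}$ for large $n$.
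\end{rem}

\begin{thm}[Convergence exponents in a crystal]\label{thm:crystal}
Assume (A1)--(A3) and that the system is a crystal. Let $\ell$ be as in Proposition~\ref{prop:multipole}, so that $\ell=0$ exactly when $q\ne0$. If $\ell<\infty$, then for large $n$
\[
\delta E_n\asymp\int_{|x|>n^{1/3}}|\nabla\phi|^2=n^{-(2\ell+1)/3+o(1)} .
\]
If $\ell=\infty$, then $\delta E_n=\Or(n^{-k})$ for every $k$.
\end{thm}

\begin{proof}
Combine \eqref{eq:master}, \eqref{eq:equiv} and Proposition~\ref{prop:multipole}.
\end{proof}

In a crystal, a reference system with the same charge as the target thus gives an error of at most $n^{-1+o(1)}$. This exponent cannot be improved in general, even if the two systems differ only in their geometry.

\begin{cor}[Migration of a charged defect]
Assume (A1)--(A3), with $U_0$ periodic and $q\ne0$. Let $h\ne0$ be a lattice vector. Use the translate of $P$ by $h$ as a new reference system for computing $P$. This change has net charge zero, and its optimal PET error is $n^{-1+o(1)}$.
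\end{cor}

\begin{proof}
The system is a crystal, since $V\to0$ at infinity. The new pair satisfies (A1)--(A3), with defect $\nu-\nu(\cdot-h)$ and Hartree potential $\phi-\phi(\cdot-h)$. Its charge is zero by additivity of the index. Hence its multipole order satisfies $\ell\ge1$.

Suppose that $\ell\ge2$. Then $\norm{\nabla\phi-\nabla\phi(\cdot\pm h)}_{>R}\le CR^{-2}$. On the set $\Omega_\pm=\{|x|>R,\ \pm x\cdot h\ge0\}$ we have $|x\pm jh|\ge c(R+j)$ for $j\ge0$. Since $\nabla\phi\in L^2$, the telescoping series
\[
\nabla\phi=\sum_{j\ge0}\big(\nabla\phi(\cdot\pm jh)-\nabla\phi(\cdot\pm(j+1)h)\big)
\]
converges in $L^2(\Omega_\pm)$. Therefore $\norm{\nabla\phi}_{>R}\le C\sum_j(R+j)^{-2}\le C/R$. This contradicts Proposition~\ref{prop:coulomb} and \eqref{eq:equiv} for the original pair. Thus $\ell=1$.
\end{proof}

\section{Born correction to PET}\label{sec:born}

We now compute the leading term of the error in a crystal, for the bath \eqref{eq:bath}. Let $\eps$ be the constant matrix of Proposition~\ref{prop:H}. Let $\eps_B$ equal $\eps$ on $B_1$ and the identity outside. Denote by $g$ and $g_B$ the potentials of a unit charge in these two media:
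\[
-\dv\eps\nabla g=-\dv\eps_B\nabla g_B=4\pi\delta_0,\qquad g\to0\text{ at infinity},\qquad g_B-g\in\dot H^1 .
\]

\begin{thm}[Born formula]\label{thm:born}
Assume (A1)--(A3) and that the system is a crystal. As $R\to\infty$,
\[
\delta E(P_b^R)=\frac{\beta q^2}{R}+o(R^{-1}),\qquad
\beta=\frac1{8\pi}\int_{|x|>1}(\eps-1)\nabla g\cdot\nabla g_B .
\]
If $\eps$ is a scalar, then $\beta=\frac12(1-1/\eps)$.
\end{thm}

\begin{proof}
Put $\lambda=R^{-1/2}$. By Proposition~\ref{prop:coulomb}, $\omega(tR)\le Ct^{-1/2}\lambda$ for $t>0$. We use the notation of Proposition~\ref{prop:upper}, and set
\[
Y^\flat=P^\perp P^\flat P=-QP_bP,\qquad
\mathcal W=\{W\in\fh:\ W\text{ real},\ W=WS,\ \norm{W}_H<\infty\}.
\]
The projector $P-S$ has range $\Ran(PP_b)$. It therefore equals $PP_b(P_bPP_b)^{-1}P_bP$, with the inverse taken on $\Ran P_b$. Hence, for $M\in\fh$,
\begin{equation}\label{eq:almost}
\norm{M-MS}_H^2\le4\norm{MP_b}_H^2\le4\norm{MP_b}_2\norm{HM}_2 .
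\end{equation}

\emph{Step 1: reduction to a quadratic problem.} We claim that
\begin{equation}\label{eq:quadratic}
\delta E(P_b)=\min_{W\in\mathcal W}\fq(Y^\flat+W)+\Or(\lambda^3).
\end{equation}
Let $P'=P_b+P_s$ be admissible with $\cE[P']\le C\lambda^2$. By \eqref{eq:stab1}, $\norm{P'-P}_H=\Or(\lambda)$. Write $P^\perp P'P=Y^\flat+M$, where $M=P^\perp P_sP$. Using $P_sP_b=0$ and \eqref{eq:algebra},
\[
MP_b=-P^\perp P_sP^\perp P_b=P^\perp\big((P^\flat-P)^2-(P'-P)^2\big)P^\perp P_b .
\]
By \eqref{eq:almost}, $\norm{M-MS}_H=\Or(\lambda^3)$. Taking the real part of a kernel does not increase $\fq$, and $Y^\flat,S$ are real. Proposition~\ref{prop:expand} thus gives the lower bound in \eqref{eq:quadratic}.

Conversely, the minimizing $W$ satisfies $\norm{W}_H=\Or(\lambda)$ by coercivity. Put $\tilde W=(1-P_b)W$. Since $P_bW=P_bP^\perp W$ and $|H|^{1/2}P_0$ is bounded, $\norm{\tilde W-W}_H=\Or(\lambda^2)$. We have $\tilde W=\tilde WS$ and $S\tilde W=0$. Thus
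\[
P_s=(S+\tilde W)(1+\tilde W^*\tilde W)^{-1}(S+\tilde W)^*
\]
is a projector orthogonal to $P_b$, with the same rank as $S$. It equals $S+W+W^*+\Or(\lambda^2)$ in $\norm{\cdot}_H$. Applying Proposition~\ref{prop:expand} to $P_b+P_s$ completes the proof of \eqref{eq:quadratic}.

From now on $Y=Y^\flat+W$ is the minimizer. Let $w\in\dot H^1$ solve $-\Delta w=4\pi\rho_Y$, and put $\Pi=8\pi J^*Y$. Both $\nabla w$ and $\Pi$ are $\Or(\lambda)$ in $L^2$, and \eqref{eq:gauge} gives
\begin{equation}\label{eq:divfree}
\dv(\nabla w-\Pi)=0 .
\end{equation}
The bilinear form associated with $\fq$ is $\fq(Y,M)=\langle Y,KM\rangle+\langle J\nabla w,M\rangle$, and it vanishes for $M\in\mathcal W$. For a real field $F\in L^2$ put $M_F=\Gamma JF$. Then $\norm{HM_F}_2\le C\norm{F}_2$, and
\begin{equation}\label{eq:recip}
8\pi\,\fq(Y,M_F)=\langle\Pi+(A-1)\nabla w,F\rangle .
\end{equation}

\emph{Step 2: the polarization inside and outside the ball.} Let $F$ be supported in $B_{tR}$, with $t<1$ fixed. By locality and \eqref{eq:bathloc}, $\norm{M_FP_b}_2\le Ce^{-cR}\norm{F}_2$. Since $M_FS\in\mathcal W$, Eqs.~\eqref{eq:almost} and \eqref{eq:recip} give
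\begin{equation}\label{eq:inside}
\norm{\chi_{tR}(\Pi+(A-1)\nabla w)}_2=o(\lambda),\qquad t<1 .
\end{equation}

Next, $X=-P^\perp P_0P$, so
\[
Y+X=WS-P^\perp P_{0,s}P,\qquad S=PS=(P_{0,s}+Q)S .
\]
For fixed $t>1$, Eq.~\eqref{eq:bathloc} gives $\norm{\chi_{tR}^cS}=\Or(\lambda)$, and then $\norm{(Y+X)\chi_{tR}^c}_2=\Or(\lambda^2)$. This holds for every $t>1$. The locality of $J^*$ and the definition of $D$ therefore give
\begin{equation}\label{eq:outside}
\norm{\Pi-(D-\nabla\phi)}_{>tR}=o(\lambda),\qquad t>1 .
\end{equation}

\emph{Step 3: a formula for the minimum.} Let $\theta$ be smooth, equal to $0$ on $B_{1/4}$ and to $1$ outside $B_{1/2}$. Take $F=\theta(\cdot/R)\nabla\phi$, so that $\norm{F}_2=\Or(\lambda)$. By \eqref{eq:constit} and locality, $\norm{M_F+X}_{>3R/4}=o(\lambda)$. Hence $\norm{(M_F+X)P_b}_2=o(\lambda)$. Also, $P_0QP_0=-P_0Q^2P_0$ gives
\[
(Y^\flat+X)P_b=-P^\perp P_{0,s}QP_b=P^\perp P_{0,s}Q^2P_b ,
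\]
which is $o(\lambda)$ in $\HS$ by \eqref{eq:small} and \eqref{eq:bathloc}.

Thus $\norm{(M_F-Y^\flat)P_b}_2=o(\lambda)$, while $\norm{H(M_F-Y^\flat)}_2=\Or(\lambda)$ by \eqref{eq:trial}. By \eqref{eq:almost}, $M_F-Y^\flat$ is within $o(\lambda)$ of $\mathcal W$ in $\norm{\cdot}_H$. Consequently
\begin{equation}\label{eq:value}
\fq(Y)=\fq(Y,Y^\flat)=\fq(Y,M_F)+o(\lambda^2).
\end{equation}

\emph{Step 4: passage to the limit.} Rescale the potentials and fields by
\[
\phi_R=R\phi(R\cdot),\quad w_R=Rw(R\cdot),\quad D_R=R^2D(R\cdot),\quad \Pi_R=R^2\Pi(R\cdot).
\]
Along a subsequence of any sequence $R\to\infty$, Proposition~\ref{prop:limit} applies for every $s>0$. We may also assume $w_R\rightharpoonup w_\infty$ in $\dot H^1$ and $\Pi_R\rightharpoonup\Pi_\infty$ in $L^2$. The limit $\Phi$ satisfies $\norm{\nabla\Phi}_{>t}\le Ct^{-1/2}$ for all $t>0$, so its multipole expansion contains only the monopole. By part (ii), $\Phi=-qg$.

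By \eqref{eq:inside}, $A_R\nabla w_R=\nabla w_R-\Pi_R+o(1)$ in $L^2_{\rm loc}(B_1)$. In view of \eqref{eq:divfree}, Proposition~\ref{prop:H} applies on $B_1$. Together with \eqref{eq:outside}, it gives
\begin{equation}\label{eq:Pi}
\Pi_\infty=-(\eps-1)\nabla w_\infty\ \text{ in }B_1,\qquad
\Pi_\infty=(\eps-1)\nabla\Phi\ \text{ outside }B_1 .
\end{equation}
The limit of \eqref{eq:divfree} now reads $\dv\eps_B\nabla(\Phi+w_\infty)=\dv\eps\nabla\Phi$. Hence $\Phi+w_\infty=-qg_B$.

By \eqref{eq:comm} and \eqref{eq:Dj} with $s=1/16$, we have $A_R(\theta\nabla\phi_R)=\theta D_R+o(1)$ in $L^2$. Therefore \eqref{eq:recip} and \eqref{eq:value} yield
\[
8\pi R\,\fq(Y)=\int\theta\,(\Pi_R-\nabla w_R)\cdot\nabla\phi_R+\int\theta\,D_R\cdot\nabla w_R+o(1).
\]
The div-curl lemma applies to both products away from the origin. The region $|x|>t$ contributes $\Or(t^{-1/2})$, uniformly in $R$. Using \eqref{eq:Pi}, the limit is
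\[
\int\theta\,\big(\Pi_\infty+(\eps-1)\nabla w_\infty\big)\cdot\nabla\Phi
=\int_{|x|>1}(\eps-1)\nabla(\Phi+w_\infty)\cdot\nabla\Phi=8\pi\beta q^2 .
\]
It does not depend on the subsequence, so \eqref{eq:quadratic} proves the formula. For scalar $\eps$, we have $g=1/(\eps|x|)$, and $g_B=1/|x|$ outside $B_1$. This gives the stated value of $\beta$.
\end{proof}

\begin{rem}
The coefficient $\beta$ depends only on the periodic host, and the defect enters only through $q$. For $q\ne0$, Theorem~\ref{thm:main} shows that $\beta>0$. Since $n\asymp R^3$, the corrected energy $E^{\rm PET}-\beta q^2/R$ has error $o(n^{-1/3})$. It is thus asymptotically more accurate than the uncorrected PET energy for any bath of the same size.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), the density matrices of both systems decay exponentially, and yet PET converges only like $n^{-1/3}$ for a charged defect. The obstruction is the polarization of the distant electrons, which cannot be compressed into few orbitals. Optimizing the bath can improve the constant but not the order. In a crystal there are two ways to do better: use a reference system with the same charge, or subtract the Born term. These results concern matter that fills three-dimensional space, and they do not conflict with the accuracy observed on small molecules in~\cite{LZ}.

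Several questions remain. We have not identified the best constant over all baths, nor a rate for the remainder in Theorem~\ref{thm:born}. For neutral defects in aperiodic insulators, our lower bound requires $\omega$ to be doubling. For the local density approximation, (A3) is a hypothesis that we have not verified for any particular material. Finally, the perturbative correction of~\cite{LZ} changes every bath orbital, so the rank obstruction does not apply to it. It would be useful to know how much of the Born term it removes.

\end{document}
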